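# A Short Proof of Global Convergence for the Hybrid NPRP–DY Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choufa and Ziadi introduced a conjugate gradient method whose parameter is a convex combination of $\beta_k^{NPRP}$ and $\beta_k^{DY}$. Their main theorem states that $\liminf\|g_k\|=0$ under the strong Wolfe line search with $0<\delta<\sigma<1/2$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof of this theorem. The Gilbert–Nocedal analysis of blocks of iterations is replaced by one telescoping identity and one application of the arithmetic–geometric mean inequality. Zoutendijk's series is not needed. The argument also shows that the Lipschitz hypothesis can be omitted: under the same line search, a continuously differentiable objective with a bounded initial level set suffices.

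**2000 Mathematics Subject Classification:** 90C30, 65K05.

**Key words:** hybrid conjugate gradient method, sufficient descent, global convergence, strong Wolfe conditions, telescoping sum.

## 1 Introduction

Conjugate gradient methods store only a few vectors, which makes them a common choice for large instances of the problem

$$\min\{f(x):x\in\mathbb R^n\}. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. With $g_k=\nabla f(x_k)$, the iterates and search directions are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{3}$$

The step lengths are required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{5}$$

We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. Table 1 lists the parameters that occur below.

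**Table 1: Conjugate gradient parameters used in this paper**

| Parameter | Reference |
|---|---|
| $\beta_k^{HS}=g_{k+1}^Ty_k/(y_k^Td_k)$ | Hestenes–Stiefel [8] |
| $\beta_k^{FR}=\lVert g_{k+1}\rVert^2/\lVert g_k\rVert^2$ | Fletcher–Reeves [5] |
| $\beta_k^{DY}=\lVert g_{k+1}\rVert^2/(y_k^Td_k)$ | Dai–Yuan [4] |
| $\beta_k^{NPRP}=\Big(\lVert g_{k+1}\rVert^2-\frac{\lVert g_{k+1}\rVert}{\lVert g_k\rVert}\lvert g_{k+1}^Tg_k\rvert\Big)/\lVert g_k\rVert^2$ | Zhang [11] |

Zhang [11] obtained NPRP by modifying a formula of Wei, Yao and Liu [10]. Andrei [2] studied convex combinations of HS and DY. Choufa and Ziadi [3] combined NPRP with DY in this way and named the result hNPRPDY. For their main theorem [3, Theorem 2], they verify Property $(*)$, which says that $\beta_k$ is bounded and is small after a short step. They then outline the argument of Gilbert and Nocedal, referring to the literature for its details.

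Gilbert and Nocedal [6, Section 4] assume that the gradients stay away from zero and proceed in three stages. First, Zoutendijk's condition implies that the changes in the unit directions $d_k/\|d_k\|$ are square summable. Next, they unroll a recurrence for $\|d_k\|^2$ and estimate the resulting products block by block, which yields long blocks in which most steps are large. Finally, they show that such blocks cannot fit in a bounded set. Later analyses, such as that of Iiduka [9], follow the same stages.

Hager and Zhang [7, Theorem 3.2] gave, for their own method, the shortest form of this argument known to us. They bound the total step length in every sufficiently late block of a suitably chosen size. They then unroll the recurrence for $\|d_k\|^2$ and apply the arithmetic–geometric mean inequality in each block.

Our aim is to prove the theorem of [3] without blocks, step counting or an unrolled recurrence. We keep two earlier ideas: from [6], that the unit directions turn slowly when $\beta_k\ge0$, and from [7], the use of the mean inequality. The simplification comes from identity (12) below. It expresses $\|s_k\|$ as a telescoping difference plus a vanishing error, so that a single average over the whole run is enough. No result from the cited papers is used in the proof.

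Section 1.1 describes the method and Section 1.2 proves sufficient descent. Section 2 proves global convergence and then removes the Lipschitz hypothesis.

### 1.1 Convex combination method

The hNPRPDY parameter is

$$\beta_k=(1-\theta_k)\beta_k^{NPRP}+\theta_k\beta_k^{DY}, \tag{6}$$

where

$$\theta_k=\min\{1,\max\{0,\bar\theta_k\}\},\qquad \bar\theta_k=\frac{\tau_k-\beta_k^{NPRP}}{\beta_k^{DY}-\beta_k^{NPRP}}, \tag{7}$$

and $\theta_k=0$ if the denominator vanishes.

Two values of $\tau_k$ occur in [3]. The conjugacy condition $d_{k+1}^Ty_k=0$, from which the method is derived, gives $\tau_k=\beta_k^{HS}$. The closed formula printed as [3, (9)] gives $\tau_k=\beta_k^{FR}\beta_k^{HS}$, as one sees on dividing its numerator and denominator by $\|g_k\|^2y_k^Td_k$. The extra factor appears to be a misprint. We cover both readings by allowing

$$\tau_k\in\{\beta_k^{HS},\ \beta_k^{FR}\beta_k^{HS}\}.$$

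Truncation multiplies $\bar\theta_k$ by some $t\in[0,1]$, so $\beta_k=(1-t)\beta_k^{NPRP}+t\tau_k$. If the denominator in (7) vanishes, this holds with $t=0$. In all cases,

$$\beta_k\le\max\{\beta_k^{NPRP},\tau_k\}. \tag{8}$$

**Algorithm hNPRPDY [3].**

**Step 1.** Fix $x_0$ and $0<\delta<\sigma<1/2$. Put $d_0=-g_0$ and $k=0$.

**Step 2.** Stop if $g_k=0$.

**Step 3.** Take $\alpha_k>0$ satisfying (4)–(5) and form $x_{k+1}$ by (2).

**Step 4.** Form $\beta_k$ by (6)–(7) and $d_{k+1}$ by (3). Increase $k$ by one and go to Step 2.

A finite run ends at a stationary point, so from now on $g_k\ne0$ for every $k$. If Step 2 uses a positive tolerance, as in [3], then under its hypotheses Theorem 2 gives finite termination.

### 1.2 Sufficient descent property

Al-Baali's induction for the FR method [1] applies directly to the hybrid. Put $a_k=-g_k^Td_k$ and $c=(1-2\sigma)/(1-\sigma)$.

**Theorem 1.** *For the hNPRPDY method with $0<\sigma<1/2$, every $\beta_k$ is well defined and nonnegative, and for all $k\ge0$,*

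$$c\|g_k\|^2\le a_k\le\frac{\|g_k\|^2}{1-\sigma}, \tag{9}$$

$$y_k^Td_k\ge(1-\sigma)a_k. \tag{10}$$

*Proof.* Since $a_0=\|g_0\|^2$, (9) holds for $k=0$. Suppose that it holds at $k$, so that $a_k>0$. Then (10) follows from (5), because $y_k^Td_k=g_{k+1}^Td_k+a_k$.

The fractions defining $\beta_k^{NPRP}$ and $\beta_k^{DY}$ both have numerator in $[0,\|g_{k+1}\|^2]$, by the Cauchy–Schwarz inequality. Both have denominator at least $(1-\sigma)a_k$, by (9) and (10). Their convex combination therefore satisfies

$$0\le\beta_k\le\frac{\|g_{k+1}\|^2}{(1-\sigma)a_k}.$$

Now (3) and (5) give

$$\big|a_{k+1}-\|g_{k+1}\|^2\big|=\beta_k|g_{k+1}^Td_k|\le\frac{\sigma}{1-\sigma}\|g_{k+1}\|^2,$$

which is (9) at $k+1$. □

## 2 Global convergence

The hypotheses on $f$ are those of [3].

**Assumption 1.** *The set $\Lambda=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *The gradient $\nabla f$ has a Lipschitz constant $L>0$ on an open convex neighborhood of $\Lambda$.*

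By (4) and (9), the values $f(x_k)$ decrease. Under Assumption 1 the iterates thus lie in the compact set $\Lambda$. Hence $\{f(x_k)\}$ converges, and $\|g_k\|\le\Gamma$ for some constant $\Gamma$.

The next lemma takes the place of the block analysis. It involves only the two recurrences.

**Lemma 1.** *Let $\{x_k\}$ and $\{g_k\}$ be bounded sequences satisfying (2)–(3), with $d_k\ne0$ for all $k$. Suppose that, for some constant $C\ge0$,*

$$0\le\beta_k\le\tfrac12+C\|s_k\|,\qquad\forall k\ge0. \tag{11}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$, and put $u_k=d_k/\|d_k\|$. Dividing (3) by $\|d_{k+1}\|$ gives $u_{k+1}=t_ku_k+o(1)$, where $t_k=\beta_k\|d_k\|/\|d_{k+1}\|\ge0$. Taking norms shows that $t_k\to1$, so $u_{k+1}-u_k\to0$.

Since $s_k$ is a positive multiple of $u_k$,

$$\|s_k\|=u_k^T(x_{k+1}-x_k)=\big(u_{k+1}^Tx_{k+1}-u_k^Tx_k\big)-(u_{k+1}-u_k)^Tx_{k+1}. \tag{12}$$

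As $\{x_k\}$ is bounded, the first term on the right has bounded partial sums and the second tends to zero. Therefore $\frac1N\sum_{k<N}\|s_k\|\to0$.

By (3) and (11), $\|d_{k+1}\|/\|d_k\|\le\frac12+C\|s_k\|+o(1)$. The arithmetic–geometric mean inequality yields

$$\left(\frac{\|d_N\|}{\|d_0\|}\right)^{1/N}\le\frac1N\sum_{k=0}^{N-1}\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac12+o(1).$$

Thus $\|d_N\|<\|d_0\|$ for all large $N$, a contradiction. □

We can now prove the main theorem of [3]. Its statement there includes sufficient descent as a hypothesis, which Theorem 1 supplies.

**Theorem 2.** *Under Assumptions 1 and 2, the hNPRPDY method with the strong Wolfe conditions (4)–(5) and $0<\delta<\sigma<1/2$ satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{13}$$

*Proof.* If (13) fails, there is $\gamma>0$ with $\gamma\le\|g_k\|\le\Gamma$ for all $k$. Put $m=(1-\sigma)c\gamma^2>0$. By (4) and (9), $\delta c\gamma^2\alpha_k\le f(x_k)-f(x_{k+1})\to0$. Together with (9) and (10), this gives

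$$\alpha_k\to0,\qquad y_k^Td_k\ge m. \tag{14}$$

Since $y_k^Td_k\le L\alpha_k\|d_k\|^2$, it follows that $\|d_k\|\to\infty$.

It remains to check (11). We have

$$\|g_{k+1}\|\|g_k\|-|g_{k+1}^Tg_k|\le\big(\|g_{k+1}\|-\|g_k\|\big)\|g_k\|-y_k^Tg_k\le2\|g_k\|\|y_k\|.$$

Multiplying by $\|g_{k+1}\|/\|g_k\|^3$ gives $\beta_k^{NPRP}\le2\Gamma\|y_k\|/\gamma^2$. Also $|\beta_k^{HS}|\le\Gamma\|y_k\|/m$ and $\max\{1,\beta_k^{FR}\}\le\Gamma^2/\gamma^2$. Hence (8) and Theorem 1 yield

$$0\le\beta_k\le K\|y_k\|,\qquad K=\max\left\{\frac{2\Gamma}{\gamma^2},\frac{\Gamma^3}{\gamma^2m}\right\}. \tag{15}$$

Since $\|y_k\|\le L\|s_k\|$, condition (11) holds with $C=KL$. Lemma 1 now contradicts $\|d_k\|\to\infty$. □

The Lipschitz constant was used twice, and uniform continuity is enough in both places.

**Corollary 1.** *For continuously differentiable $f$, Theorem 2 remains true without Assumption 2.*

*Proof.* Suppose that (13) fails. Statements (14) and (15) were derived without Assumption 2, and $\nabla f$ is uniformly continuous on the compact set $\Lambda$.

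If $d_k$ were bounded along a subsequence, then along it $s_k=\alpha_kd_k\to0$, hence $y_k\to0$ and $y_k^Td_k\to0$. This is excluded by (14), so $\|d_k\|\to\infty$.

Choose $\lambda>0$ such that $\|s_k\|\le\lambda$ implies $K\|y_k\|\le1/2$. Since $\|y_k\|\le2\Gamma$ for all $k$, (15) gives (11) with $C=2K\Gamma/\lambda$. This contradicts Lemma 1. □

**Remark 1.** Lemma 1 also proves the general theorem of Gilbert and Nocedal [6, Theorem 4.3] on which [3] relies. That theorem gives (13), under Assumptions 1 and 2, for any method (2)–(3) with iterates in $\Lambda$, $\beta_k\ge0$, sufficient descent, Zoutendijk's condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$, and Property $(*)$.

Indeed, suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Sufficient descent and Zoutendijk's condition force $\|d_k\|\to\infty$. Property $(*)$ provides $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ whenever $\|s_k\|\le\lambda$. Thus (11) holds with $C=b/\lambda$, contradicting Lemma 1.

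## Conclusion

For a continuously differentiable objective with a bounded initial level set, the hNPRPDY method with strong Wolfe steps and $0<\delta<\sigma<1/2$ either stops at a stationary point or satisfies $\liminf\|g_k\|=0$. This contains the theorem of Choufa and Ziadi. If the gradients stayed away from zero, the line search would force $\|d_k\|\to\infty$. Identity (12) would then make the average of $\|s_k\|$ tend to zero, leaving $\beta_k$ too small on average to sustain that growth.
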